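# Quadratic gain-scheduling for bilinear systems with a fixed number of inputs: An exact polynomial-time design and the limits of LMIs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study state-feedback design for discrete-time bilinear systems on a prescribed ellipsoid. Established convex designs treat the state in the bilinear term as a scheduling variable and certify one quadratic Lyapunov function for all of its values. They use sufficient linear matrix inequality (LMI) or sum-of-squares conditions. We give a design that is necessary and sufficient for such a certificate and returns an explicit rational controller. For any fixed number of inputs, its running time is polynomial in the size of the data and in the logarithm of the inverse feasibility margin. The result extends to quadratic performance and, with a continuous controller, to norm-bounded residuals. With two inputs, the certified region can exceed that of the known gain-scheduling LMI by an arbitrary factor. Further, we construct a two-input system whose certificates no LMI of any size describes, and a six-input system for which every valid LMI misses a certificate that holds globally. Finally, under the exponential time hypothesis, the exponent of our running time has the optimal order in the number of inputs.

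## I. INTRODUCTION

Bilinear systems are among the simplest models in which the effect of the input depends on the state. They describe many processes in engineering and biology [1], and they serve as surrogate models in Koopman-based control [2]. Since the input may lose its effect away from the equilibrium, a controller should come with a guaranteed region of attraction, and this region should be as large as possible.

We briefly review the available designs. LMI conditions for linear feedback are given in [3] for polytopes and in [4] for ellipsoids. Strässer, Berberich, and Allgöwer [5] regard the state in the bilinear term as a measured uncertainty in a prescribed ellipsoid. Their main result [5, Thm. 4] is a sufficient LMI for a rational gain-scheduling controller with several inputs, which is adapted to models with a residual in [2]. Rational controllers of higher degree are obtained by sum-of-squares (SOS) programming [6]–[8]. In particular, the program in [7] is convex once a denominator has been chosen. The recent survey [9] describes the outcome as a trade-off: the LMI scales better with the state dimension, while the SOS designs are typically less conservative.

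This paper removes the trade-off, in the sense of polynomial-time complexity, for systems with a fixed number $m$ of inputs. Both [5] and [7] produce a quadratic function that decreases for every frozen value of the scheduling variable. We call it a gain-scheduling certificate. Our main result (Theorem 4) is a design that admits *all* such certificates on a prescribed ellipsoid, whatever the controller behind them. For data and a feasibility margin of total bit length $\ell$, it runs in time $\ell^{O(m)}$. It also stays polynomial for arbitrarily many inputs if the bilinear term is given as a sum of boundedly many slices. The improvement over [5] is unbounded already for $m=2$ (Example 10). Moreover, no better LMI and no SOS program of fixed degree can be exact for two inputs (Theorem 6). Under the exponential time hypothesis, the exponent $O(m)$ cannot be lowered to $o(m)$ (Theorem 7).

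Exactness always refers to this class of certificates. Non-quadratic Lyapunov functions, or arguments that use the coincidence of state and scheduling variable, may certify more. The algorithm is a complexity result, and we make no claim about its practical speed.

Several ingredients are known. The elimination of the gain is classical [10], [11], and our control law is a weighted one-step-ahead controller [12]. Systems of few quadratic equations are solvable in polynomial time by results of Barvinok [13] and of Grigoriev and Pasechnik [14]; Bienstock [15] applies [13] to quadratic programming. We combine [14] with the ellipsoid method [16]. Theorem 6 builds on Scheiderer's obstruction to semidefinite representations [17], see also Fawzi [18]. It concerns LMIs in which the Lyapunov matrix appears affinely, unlike [19], where nonlinear changes of variables are allowed regardless of their cost.

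Section II defines the certificates and eliminates the gain. Section III contains the design and the two lower bounds, and Section IV treats performance and residuals. An example follows in Section V, and Section VI concludes.

*Notation:* The symbols $\succ$ and $\succeq$ denote the semidefinite order, and $\otimes$ is the Kronecker product. Norms of vectors are Euclidean. We write $FP[\star]^\top$ for $FPF^\top$.

## II. GAIN-SCHEDULING CERTIFICATES FOR BILINEAR SYSTEMS

We first state the design problem (Section II-A) and then remove the controller from it (Section II-B).

### A. Problem setting

As in [5], we consider

$$z_+=Az+B_0u+\tilde B(u\otimes z)=Az+B(z)u \tag{1}$$

with $z\in\mathbb R^N$, $u\in\mathbb R^m$, $\tilde B=[B_1\ \cdots\ B_m]$, and $B(z)=B_0+\tilde B(I_m\otimes z)$. The prescribed ellipsoid is $\mathcal Z=\{z\mid q(z)\ge0\}$, where

$$q(z)=\begin{bmatrix}z\\1\end{bmatrix}^\top\Pi_z\begin{bmatrix}z\\1\end{bmatrix},\qquad \Pi_z=\begin{bmatrix}Q_z&S_z\\S_z^\top&R_z\end{bmatrix}, \tag{2}$$

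with $Q_z\prec0$ and $R_z>0$. For $P\succ0$, let $V(z)=z^\top P^{-1}z$ and $\mathcal E(P)=\{z\mid V(z)\le1\}$. Then $\mathcal E(P)\subseteq\mathcal Z$ if and only if, for some $\nu>0$,

$$\nu\Pi_z^{-1}\preceq\operatorname{diag}(-P,1). \tag{3}$$

Indeed, the quadratic forms of $\Pi_z^{-1}$ and $\operatorname{diag}(-P,1)$ are nonnegative at $(g,h)\neq0$ exactly if $g^\top z+h$ has no zero in the interior of $\mathcal Z$ and of $\mathcal E(P)$, respectively. The equivalence thus follows from the S-lemma [20]. Up to a congruence, (3) is the inclusion condition of [5].

**Definition 1.** A matrix $P\succ0$ is a *gain-scheduling certificate* on a set $\mathcal Z$ if for every $z\in\mathcal Z$ there is a $K\in\mathbb R^{m\times N}$ with

$$(A+B(z)K)P[\star]^\top\prec P. \tag{4}$$

The set of these matrices is denoted by $\mathcal P(\mathcal Z)$.

The gain may depend on $z$ in an arbitrary way. The proof of [5, Thm. 4] establishes (4) on $\mathcal Z$, and the proof of [7, Thm. 2] establishes it on $\mathbb R^N$. Hence, $\mathcal P(\mathcal Z)$ contains the solutions of both designs, for every degree and every denominator.

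To measure the complexity of the bilinear term, we use the notion behind the slice rank of a tensor [21]. A *slice decomposition* of length $s\ge1$ writes $\tilde B(u\otimes z)$ as a sum of $s$ terms, each of one of the forms

$$(e^\top u)Hz,\qquad (e^\top z)Hu,\qquad (u^\top Hz)\,e$$

with a vector $e$ and a matrix $H$. Such a decomposition is at hand if only $s$ inputs, $s$ states, or $s$ state equations take part in the bilinearity. We set $\kappa=\min\{m,s^2\}$ if a decomposition is given, and $\kappa=m$ otherwise.

### B. Elimination of the gain

The following fact is classical [10]. We state it for general dimensions, as needed in Section IV.

**Proposition 2.** *Let $X\succ0$, $P\succ0$, and let $\bar A,\bar B$ be matrices of compatible size. With $M=X-\bar AP\bar A^\top$, the following are equivalent:*

- *(a) $(\bar A+\bar BK)P[\star]^\top\prec X$ for some $K$;*
- *(b) $y^\top My>0$ for all $y\ne0$ with $\bar B^\top y=0$;*
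- *(c) $M+\tau\bar B\bar B^\top\succ0$ for some $\tau>0$.*

*For $\tau$ as in (c), statement (a) holds with*

$$K=-(\tau^{-1}I+\bar B^\top X^{-1}\bar B)^{-1}\bar B^\top X^{-1}\bar A. \tag{5}$$

*Proof.* Multiplying (a) by $y^\top$ and $y$ gives (b). Under (b), $\|\bar B^\top y\|$ is bounded away from zero on the compact set of unit vectors with $y^\top My\le0$, which gives (c). For the gain (5), completing the square yields

$$(\bar A+\bar BK)^\top X^{-1}(\bar A+\bar BK)+\tau^{-1}K^\top K=\bar A^\top(X+\tau\bar B\bar B^\top)^{-1}\bar A. \tag{6}$$

By a Schur complement, (c) says that the right-hand side is $\prec P^{-1}$. Another Schur complement gives (a). ∎

Inequality (c) persists when $\tau$ is increased or $\bar B$ is slightly perturbed. Thus, if (c) holds for each value of a continuous $\bar B(z)$ on a compact set, one $\tau$ serves the whole set.

**Remark 3.** For $m=1$, solvability of $B(z)^\top y=0$ in $\mathcal Z$ is a single quadratic inequality in $y$, and the S-lemma turns (b) into an LMI. The difficulty therefore starts at $m=2$.

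Further, the restriction to a bounded region is usually unavoidable. Suppose $B_1^\top y,\dots,B_m^\top y$ are linearly independent for some $y$. Then this holds for a dense set of $y$, and each of them solves $B(z)^\top y=0$ for some $z\in\mathbb R^N$. By (b), any $P\in\mathcal P(\mathbb R^N)$ satisfies $APA^\top\preceq P$. For such systems, no global certificate exists if $A$ has an eigenvalue of modulus larger than one.

## III. EXACT CONTROLLER DESIGN

We now present the design (Section III-A). Afterwards, we show that neither an LMI nor a substantially faster algorithm can replace it (Section III-B).

### A. Rational control law and polynomial-time design

Following [5], we measure the size of $\mathcal E(P)$ by $\operatorname{tr}P$. For $t\ge0$, let $\mathcal S_t$ be the convex set of all $\theta=(P,\nu,\tau)$ with $P\succ0$, $\nu>0$, $\tau>0$, and $\operatorname{tr}P\ge t$ that satisfy (3) and

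$$P-APA^\top+\tau B(z)B(z)^\top\succ0\quad\text{for all }z\in\mathcal Z. \tag{7}$$

We write $\|\theta\|^2=\operatorname{tr}(P^2)+\nu^2+\tau^2$.

**Theorem 4.**

*(i) If $\theta\in\mathcal S_t$, then the rational controller*

$$u(z)=-\big(\tau^{-1}I+B(z)^\top P^{-1}B(z)\big)^{-1}B(z)^\top P^{-1}Az \tag{8}$$

*renders $\mathcal E(P)\subseteq\mathcal Z$ invariant and exponentially stabilizes (1) for all $z_0\in\mathcal E(P)$.*

*(ii) A matrix $P$ occurs in a point of $\mathcal S_t$ if and only if $P\in\mathcal P(\mathcal Z)$, $\mathcal E(P)\subseteq\mathcal Z$, and $\operatorname{tr}P\ge t$.*

*(iii) Let $A,B_0,\tilde B,\Pi_z,t$, a margin $\epsilon\in(0,1)$, and the slice decomposition, if given, be rational with total bit length $\ell$. There is an algorithm with running time $\ell^{O(\kappa)}$ that either returns a rational point of $\mathcal S_t$ or correctly reports that $\{\theta\in\mathcal S_t\mid\|\theta\|\le1/\epsilon\}$ contains no ball of radius $\epsilon$. If $\mathcal S_{t'}\neq\emptyset$ for some $t'>t$, it returns a point for all sufficiently small $\epsilon$.*

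The proof uses the following result [14, Thm. 1.2]. Let $Q:\mathbb R^n\to\mathbb R^k$ have polynomial components of degree at most two, and let $p$ be a polynomial of degree at most $d$, all with integer coefficients of at most $L$ bits. Then $(dn)^{O(k)}$ arithmetic operations on integers of $(dn)^{O(k)}L$ bits suffice to compute a point in each connected component of $\{\xi\mid p(Q(\xi))=0\}$. The coordinates of each point are rational functions of one real algebraic number, and all degrees involved are $(dn)^{O(k)}$.

*Proof.* We first treat (i) and (ii), then construct an exact separation procedure, and finally apply the ellipsoid method.

*Part I: Stability and exactness.* Apply Proposition 2 with $X=P$, $\bar A=A$, and $\bar B=B(z)$. The controller (8) is $u(z)=K(z)z$, where $K(z)$ is the gain (5). This gain is continuous and satisfies (4) on the compact set $\mathcal Z$. Hence, there is a $\rho<1$ with

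$$V\big((A+B(z)K(z))x\big)\le\rho^2V(x)\quad\text{for all }x\in\mathbb R^N,\ z\in\mathcal Z.$$

Setting $x=z$ and using (3) proves (i). Statement (ii) follows from Proposition 2, the observation after its proof, and the equivalence stated with (3).

*Part II: Separation.* Given a rational $\theta$, we either confirm $\theta\in\mathcal S_t$ or find an affine function $f$ with $f(\theta')>f(\theta)$ for all $\theta'\in\mathcal S_t$. All constraints except (7) are ordinary LMIs, for which symmetric Gaussian elimination does this in polynomial time. Condition (7) fails if and only if

$$\begin{aligned}&\|y\|^2-1=0,\qquad q(z)-\xi_1^2=0,\\&y^\top(P-APA^\top)y+\xi_2^2+\tau\|B(z)^\top y\|^2=0\end{aligned} \tag{9}$$

has a real solution $(y,z,\xi_1,\xi_2)$.

This system has $2N+2$ unknowns, but it depends on them only through $O(\kappa)$ polynomials of degree at most two. Only the term $\|B(z)^\top y\|^2$ needs an argument. First, it is the sum of the squares of the $m$ entries of $B(z)^\top y$, each of degree at most two. Second, suppose a slice decomposition is given. Its three types of terms contribute

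$$(y^\top Hz)\,e,\qquad(e^\top z)H^\top y,\qquad(e^\top y)Hz$$

to $B(z)^\top y$. Thus, $B(z)^\top y=\sum_{a=0}^s\alpha_av_a$ with $\alpha_0=1$ and $v_0=B_0^\top y$, where the scalars $\alpha_a$ have degree at most two and the vectors $v_a$ are affine in $(y,z)$. Then

$$\|B(z)^\top y\|^2=\sum_{a,b=0}^s\alpha_a\alpha_b\,(v_a^\top v_b)$$

is a cubic polynomial in the $O(s^2)$ quantities $\alpha_a$ and $v_a^\top v_b$, each of degree at most two.

Adding the squares of the three equations in (9) and clearing denominators therefore gives one equation $p(Q(\xi))=0$ with $\deg p\le6$ and $k=O(\kappa)$. By [14, Thm. 1.2], we either find that (9) has no solution, so that $\theta\in\mathcal S_t$, or we obtain a solution. In the latter case, the linear function

$$f(P',\nu',\tau')=y^\top(P'-AP'A^\top)y+\tau'\|B(z)^\top y\|^2$$

is positive on $\mathcal S_t$ and satisfies $f(\theta)\le0$. For $\theta$ of bit length polynomial in $\ell$, this takes time $\ell^{O(\kappa)}$.

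*Part III: Ellipsoid method.* The coefficients of $f$ are rational functions of one algebraic number, with degrees and bit sizes $\ell^{O(\kappa)}$. Standard univariate algorithms [22] decide whether the linear part of $f$ vanishes, in which case $\mathcal S_t$ is empty. Otherwise, they compute its normalized coefficient vector to polynomially many bits. Both steps take time $\ell^{O(\kappa)}$.

Together with a test of $\|\theta\|\le1/\epsilon$, this is a weak separation oracle for the closure of $\{\theta\in\mathcal S_t\mid\|\theta\|\le1/\epsilon\}$, and it accepts only points of $\mathcal S_t$. The central-cut ellipsoid method [16, Thm. 3.2.1] makes polynomially many queries, each of bit length polynomial in $\ell$. It ends at an accepted point or with an enclosing ellipsoid of smaller volume than a ball of radius $\epsilon$. These are the two outcomes in (iii).

Finally, let $(P,\nu,\tau)\in\mathcal S_{t'}$ with $t'>t$. For $\alpha<1$ close to one, the point $(\alpha^2P,\alpha\nu,\alpha^2\tau)$ satisfies all constraints of $\mathcal S_t$ strictly, because

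$$\alpha\nu\Pi_z^{-1}\preceq\operatorname{diag}(-\alpha P,\alpha)\prec\operatorname{diag}(-\alpha^2P,1).$$

Since $\mathcal Z$ is compact, it is an interior point of $\mathcal S_t$. This proves the last claim. ∎

Part (i) gives the closed-loop guarantee of [5, Thm. 4], while part (ii) shows that its hypothesis cannot be weakened within Definition 1. In particular, a matrix denominator of degree two always suffices, and it does not have to be chosen in advance. The guarantee in (iii) is the one that the ellipsoid method provides for an ordinary LMI. The margin enters the running time only through its number of bits.

**Remark 5.** By (6), the controller satisfies $\|u(z)\|^2\le\tau V(z)$, so $\tau$ bounds the control effort. If a possibly discontinuous controller is acceptable, $\tau$ can be removed from the design and from the margin. One runs the algorithm on $(P,\nu)$ with condition (b) of Proposition 2, adding the equation $\|B(z)^\top y\|^2=0$ to (9). Any minimizer $u(z)$ of $V(Az+B(z)u)$ then decreases $V$ at least as much as (8).

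### B. Limits of LMIs and of the running time

A *spectrahedral shadow* is an affine image of the solution set of finitely many strict or non-strict LMIs. The Lyapunov matrices admitted by [5, Thm. 4], or by a convex SOS program of fixed degree, form such a set. The next result allows any LMI size and any dependence of the LMI on the system data.

**Theorem 6.** *There are two systems (1) with $N=8$ and the following properties.*

- *(a) The first has $m=2$. Let $\mathcal Z$ be the unit ball and let $\mathcal L\subseteq\mathcal P(\mathcal Z)$ be a spectrahedral shadow. Then some $P\in\mathcal P(\mathcal Z)$ has no positive multiple in $\mathcal L$.*
- *(b) The second has $m=6$. Let $\mathcal Z$ be any ellipsoid (2) and let $\mathcal L\subseteq\mathcal P(\mathcal Z)$ be a spectrahedral shadow. Then some $P\in\mathcal P(\mathbb R^8)$ has no positive multiple in $\mathcal L$.*

*Proof.* See Appendix A. ∎

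For the matrix $P$ in (b), Theorem 4 certifies $\mathcal E(cP)$ for every $c>0$ when applied with this ellipsoid as the prescribed region. The LMI misses all of these matrices, however small its own region is. Next, we turn to the exponent in Theorem 4(iii).

**Theorem 7.** *Unless $\mathrm P=\mathrm{NP}$, no algorithm with the guarantee of Theorem 4(iii) runs in time $\ell^{O(1)}$ for unrestricted $m$. Under the exponential time hypothesis [23], none runs in time $g(m)\ell^{o(m)}$ for any function $g$.*

*Proof.* See Appendix B. ∎

## IV. QUADRATIC PERFORMANCE AND ROBUSTNESS

In this section, we extend the design to a performance channel and to model residuals.

### A. Quadratic performance

Consider

$$\begin{bmatrix}z_+\\z_p\end{bmatrix}=\bar Az+\bar B(z)u+\begin{bmatrix}B_p\\D_{p,w}\end{bmatrix}w_p, \tag{10}$$

where $\bar A$ stacks $A$ and $C_p$, and $\bar B(z)$ stacks $B(z)$ and $D_{p,u}+\tilde D_{p,uz}(I_m\otimes z)$. As in [5], the supply rate $\sigma(w_p,z_p)$ is the quadratic form of an invertible matrix $\Pi_p$ with diagonal blocks $Q_p\prec0$ and $R_p\succeq0$.

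We call $(P,\lambda)$ with $P\succ0$ and $\lambda>0$ a *performance certificate* if for every $z\in\mathcal Z$ there is a $K$ such that

$$V(x_+)-V(x)+\lambda^{-1}\sigma(w_p,z_p)<0\quad\text{for all }(x,w_p)\ne0. \tag{11}$$

Here, $(x_+,z_p)$ is given by (10) with state $x$, input $Kx$, and the frozen matrix $\bar B(z)$. The proof of [5, Thm. 8] yields such a pair. Define

$$X=\operatorname{diag}(P,0)+\lambda T\Pi_p^{-1}T^\top,\qquad T=\begin{bmatrix}B_p&0\\D_{p,w}&-I\end{bmatrix}. \tag{12}$$

**Theorem 8.** *A pair $(P,\lambda)$ with $P\succ0$ and $\lambda>0$ is a performance certificate if and only if $X\succ0$ and, for some $\tau>0$,*

$$X-\bar AP\bar A^\top+\tau\bar B(z)\bar B(z)^\top\succ0\quad\text{for all }z\in\mathcal Z. \tag{13}$$

*If (3) holds as well, then $u=K(z)z$ with the gain (5) is exponentially stabilizing on $\mathcal E(P)$ for $w_p=0$. Moreover, there are $\delta,\varepsilon>0$ such that, for $z_0\in\mathcal E(P)$ and $\|w_{p,k}\|\le\delta$, the state remains in $\mathcal E(P)$ and*

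$$\sum_{k=0}^{j}\big(\sigma(w_{p,k},z_{p,k})+\varepsilon\|w_{p,k}\|^2\big)\le\lambda V(z_0)\quad\text{for all }j.$$

*Theorem 4(iii) holds for these conditions in the variables $(P,\nu,\tau,\lambda)$, with slices referring to $\bar B$.*

*Proof.* Inequality (11) says that $W=\operatorname{diag}(-P^{-1},P^{-1},\lambda^{-1}\Pi_p)$ is negative definite on the subspace of all $(x,x_+,w_p,z_p)$. By the assumptions on $\Pi_p$, the dimension of this subspace equals the number of negative eigenvalues of $W$. By the dualization lemma [24, Lm. 4.9], (11) thus holds if and only if $W^{-1}$ is positive definite on the orthogonal complement. The complement consists of the vectors

$$\big((\bar A+\bar B(z)K)^\top y,\ -y_1,\ T^\top y\big),\qquad y=(y_1,y_2).$$

Hence, (11) is equivalent to $(\bar A+\bar B(z)K)P[\star]^\top\prec X$, which forces $X\succ0$. Proposition 2 and compactness of $\mathcal Z$ give the first claim.

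The gain (5) is continuous, so (11) holds with a uniform margin on $\mathcal Z$. Taking $w_p=0$ and using $R_p\succeq0$ gives a uniform contraction factor $\rho<1$ for $\sqrt V$. Therefore,

$$\sqrt{V(z_+)}\le\rho\sqrt{V(z)}+\sqrt{V(B_pw_p)}\quad\text{for }z\in\mathcal Z.$$

This proves stability, and it proves invariance of $\mathcal E(P)$ for small $\delta$. Summing (11) with its margin along a trajectory yields the performance bound. Finally, $X$ is linear in $(P,\lambda)$, so Parts II and III of the proof of Theorem 4 apply to (13), with $\lambda$ scaled like $P$ in the last step. ∎

### B. Norm-bounded residuals

Now let $z_+=Az+B(z)u+r$ with $\|r\|\le\|Cz+Du\|$. We call $P\succ0$ a *robust certificate* if for every $z\in\mathcal Z$ there is a $K$ with

$$V((A+B(z)K)x+r)<V(x)$$

whenever $x\ne0$ and $\|r\|\le\|(C+DK)x\|$. The SOS program in [7, Thm. 2] yields such a matrix for $\|Cz+Du\|^2=2c_x^2\|z\|^2+2c_u^2\|u\|^2$. Let $\bar A$ stack $A$ and $C$, let $\bar B(z)$ stack $B(z)$ and $D$, and set $X(\lambda)=\operatorname{diag}(P-\lambda I,\lambda I)$.

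**Theorem 9.** *A matrix $P\succ0$ is a robust certificate if and only if there is a $\tau>0$ such that, for every $z\in\mathcal Z$, some $\lambda\in\mathbb R$ satisfies*

$$H(z,\lambda):=\operatorname{diag}\big(X(\lambda)-\bar AP\bar A^\top+\tau\bar B(z)\bar B(z)^\top,\ X(\lambda)\big)\succ0. \tag{14}$$

*Let $\lambda(z)$ be the midpoint of the interval of these $\lambda$. If (3) holds as well, the gain (5) with $X=X(\lambda(z))$ defines a continuous controller that is exponentially stabilizing on $\mathcal E(P)$ for all admissible residuals. Theorem 4(iii) holds with (14) in place of (7).*

*Proof.* For fixed $z$ and $K$, the strict S-lemma [20] shows that the robust decrease is equivalent to (11) for some $\lambda>0$, with $B_p=I$, $D_{p,w}=0$, and $\Pi_p=\operatorname{diag}(-I,I)$. For these data, (12) equals $X(\lambda)$. The equivalence follows as in Theorem 8, where a finite cover of $\mathcal Z$ provides a common $\tau$.

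The smallest eigenvalue of $H(z,\lambda)$ is continuous, concave in $\lambda$, and positive exactly on a nonempty bounded interval. The endpoints of this interval therefore depend continuously on $z$. Hence, the gain is continuous and the decrease of $V$ is uniform on $\mathcal Z$.

Finally, $H(z,\lambda)=H(z,0)+\lambda T_0$ with $T_0=\operatorname{diag}(-I,I,-I,I)$ of size at least four. By Finsler's theorem [20], (14) is solvable if and only if $y^\top H(z,0)y>0$ for all $y\ne0$ with $y^\top T_0y=0$. These inequalities are linear in $(P,\tau)$. Parts II and III of the proof of Theorem 4 thus apply, with one more quadratic equation in (9). ∎

## V. EXAMPLE

We illustrate the gain in closed form. As a preparation, we derive a necessary condition for the LMIs of [5, Thm. 4]. The proof of that theorem turns its main LMI into a $2\times2$ block inequality by two Schur complements. Multiplying this inequality by $[I\ \ {-B_0}]$ and its transpose removes both controller gains and leaves

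$$P-APA^\top+[\tilde B\ \ B_0]\,\Pi_\Delta^{-1}[\star]^\top\succ0.$$

Here, $\Pi_\Delta^{-1}$ is a symmetric permutation of $\tilde\Lambda\otimes\Pi_z^{-1}$ with $\tilde\Lambda\succ0$. With (3) and $\Lambda=\tilde\Lambda/\nu$, we obtain

$$P-APA^\top+B_0\Lambda B_0^\top-\tilde B(\Lambda\otimes P)\tilde B^\top\succ0. \tag{15}$$

**Example 10.** Let $N=m=2$, $0<\delta<1$, and

$$z_+=2z+\begin{bmatrix}1+\delta z_2&-z_1\\z_1&1+\delta z_2\end{bmatrix}u.$$

Taking the trace in (15) gives

$$(1-P_{11}-\delta^2P_{22})\operatorname{tr}\Lambda>3\operatorname{tr}P.$$

Hence, $P_{11}<1$, and the region certified by [5, Thm. 4] lies in the strip $|z_1|<1$ for *every* choice of $\mathcal Z$. The global program of [7] is infeasible for every degree, because $B(z)=0$ at $z=(0,-1/\delta)$.

In contrast, let $\mathcal Z$ be the centered ball of any radius $\varrho<1/\delta$, and set $\mu=(1-\delta\varrho)^2/4$. On $\mathcal Z$, we have $B(z)B(z)^\top=\beta(z)I$ with $\beta(z)=(1+\delta z_2)^2+z_1^2\ge4\mu$. Thus, $P=\varrho^2I$ and $\tau=\varrho^2/\mu$ satisfy (7), and $\mathcal E(P)=\mathcal Z$. The controller (8) and the closed loop are

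$$u(z)=-\frac{2B(z)^\top z}{\mu+\beta(z)},\qquad z_+=\frac{2\mu}{\mu+\beta(z)}\,z,$$

so that $\|z_+\|\le\frac25\|z\|$ on $\mathcal Z$. The radius of the largest certified centered ball increases from less than $1$ to any value below $1/\delta$.

## VI. CONCLUSION

We gave a design for bilinear systems that admits every quadratic gain-scheduling certificate on a prescribed ellipsoid. It runs in polynomial time, for a given feasibility margin, whenever the number of inputs or of given slices is bounded. The design covers stability, quadratic performance, and norm-bounded residuals. No LMI has the same reach for two inputs, and the exponent of the running time has the optimal order in the number of inputs under the exponential time hypothesis.

Two questions remain for future work. The first is an efficient numerical replacement for the algebraic separation step. The second is the joint optimization of the controller and the shape of $\mathcal Z$.

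## APPENDIX

### A. Proof of Theorem 6

We first exhibit a nonnegative polynomial that is not SOS. Then, we derive an obstruction from it, following the idea of [17], [18]. Lastly, we realize the obstruction by bilinear systems.

Let $\xi=(\omega,x)\in\mathbb R\times\mathbb R^2$. Let $\mathcal U$ be spanned by the eight products of $\{1,x_1,x_2,\|x\|^2\}$ with $\{1,\omega\}$, and let $\mathcal V$ be spanned by the products of two elements of $\mathcal U$. Both spaces are invariant under translations and dilations of $\xi$. We write $\mathcal V_+$ for the nonnegative polynomials in $\mathcal V$.

**1)** Consider

$$p=1+\omega^2\|x\|^4+3(1+\omega^2)x_1^2+8\omega x_1x_2\in\mathcal V.$$

Since $1+\omega^2\|x\|^4\ge2|\omega|\|x\|^2$ and $1+\omega^2\ge2|\omega|$, we have

$$p\ge2|\omega|(4x_1^2+x_2^2)+8\omega x_1x_2\ge0.$$

Suppose $p$ is SOS. As it is quadratic in $\omega$, we can write $p=\sum_i(a_i(x)+\omega c_i(x))^2$, so that

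$$\sum_ia_i^2=1+3x_1^2,\qquad\sum_ic_i^2=\|x\|^4+3x_1^2,\qquad\sum_ia_ic_i=4x_1x_2.$$

By the first identity, each $a_i$ is an affine function of $x_1$ alone, and $\sum_ia_i(0)^2=1$. By the second, $c_i$ is a multiple of $x_1$ plus a quadratic form $\hat c_i$, and $\sum_i\hat c_i^2=\|x\|^4$. By the third, the quadratic form $f=\sum_ia_i(0)\hat c_i$ has $x_1x_2$-coefficient $4$, that is, $f(1,1)-f(1,-1)=8$. However, Cauchy–Schwarz gives $|f|\le\|x\|^2$, which bounds this difference by $4$. Hence, $p$ is not SOS.

**2)** *Claim: If a spectrahedral shadow $\mathcal K\subseteq\mathcal V$ consists of polynomials that are nonnegative on a fixed open ball $\Omega$, then the positive multiples of its elements cannot approximate every element of $\mathcal V_+$.*

Suppose they can. A strict LMI $F\succ0$ is equivalent to $\left[\begin{smallmatrix}F&I\\I&cI\end{smallmatrix}\right]\succeq0$ for some $c$. We may therefore write $\mathcal K=\{p_w\mid F(w)\succeq0\}$ with $p_w$ and $F(w)$ affine in $w$. Restrict $w$ to the affine hull of the feasible set, remove the common kernel of the matrices $F(w)$, and append a diagonal entry $1$. The resulting LMI is strictly feasible. For each $\xi\in\Omega$, semidefinite duality thus provides $W(\xi)\succeq0$ with

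$$p_w(\xi)=\operatorname{tr}\big(W(\xi)F(w)\big)\quad\text{for all }w.$$

We can choose $W$ semialgebraic. Then $W^{1/2}$ is semialgebraic and hence real analytic on a smaller ball with center $\xi_0$ [25]. On this ball, $p_w(\xi)$ is the squared Frobenius norm of $F(w)^{1/2}W(\xi)^{1/2}$. So every positive multiple of an element of $\mathcal K$ is a sum of squares of functions from one finite-dimensional space, spanned by the entries of $W^{1/2}$.

By Gaussian elimination on Taylor coefficients, this space has a basis $h_1,\dots,h_k$ whose lowest-order homogeneous Taylor terms $\bar h_i$ at $\xi_0$ are linearly independent. Let $d_i=\deg\bar h_i$. As $\delta\to0$, the functions $h_i^\delta(\xi)=\delta^{-d_i}h_i(\xi_0+\delta\xi)$ converge to $\bar h_i$ uniformly on the unit ball.

The polynomial $p((\,\cdot-\xi_0)/\delta)$ lies in $\mathcal V_+$. Approximating it by a positive multiple of an element of $\mathcal K$, we obtain for each small $\delta$ a matrix $\Gamma_\delta\succeq0$ with

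$$\big|h^\delta(\xi)^\top\Gamma_\delta h^\delta(\xi)-p(\xi)\big|\le\delta\quad\text{for }\|\xi\|\le1.$$

Integrating over the unit ball shows that $\Gamma_\delta$ stays bounded, because $\int h^\delta(h^\delta)^\top$ converges to the positive definite matrix $\int\bar h\bar h^\top$. A limit point $\Gamma\succeq0$ satisfies $p=\bar h^\top\Gamma\bar h$. This contradicts 1) and proves the claim.

**3)** Write $y=(y_0,y_1,y_2,y_3)$ with $y_i\in\mathbb R^2$. We specify each system by $B(z)$ and a symmetric matrix $J$ with $J^2=I$, and we set $A=I-J$. We also specify a polynomial vector $Y(\xi)$ whose entries form a basis of $\mathcal U$ and which satisfies $Y^\top JY=0$.

For (a), let $J=\operatorname{diag}(-I_2,I_6)$ and

$$\begin{aligned}B(z)^\top y&=y_0+z_1y_1+z_2y_2+z_3y_3,\\Y(\xi)&=(1+\|x\|^2,\ 2x_1,\ 2x_2,\ 1-\|x\|^2)\otimes(1,\omega).\end{aligned}$$

For (b), let $y^\top Jy=2\det[y_0\ y_3]+2\det[y_1\ y_2]$ and

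$$\begin{aligned}B(z)^\top y&=(y_1-z_1y_0,\ \ y_2-z_2y_0,\ \ y_3-z_1y_1-z_2y_2),\\Y(\xi)&=(1,\ x_1,\ x_2,\ \|x\|^2)\otimes(1,\omega).\end{aligned}$$

In both cases, $A$ is symmetric with eigenvalues $0$ and $2$, so the map $P\mapsto P-APA^\top$ is invertible. It sends $P_0=\frac12(I+J)+\frac16(I-J)\succ0$ to $J$. Define the linear map

$$\pi(P)=Y^\top(P-APA^\top)Y\in\mathcal V.$$

For $\xi$ near zero, $B(z)^\top Y(\xi)=0$ holds for some $z\in\mathcal Z$. By Proposition 2, all elements of the shadow $\mathcal K=\pi(\mathcal L)$ are thus nonnegative on a fixed ball.

Now take any $Y^\top M_0Y\in\mathcal V_+$ and $\eta>0$, and solve

$$P-APA^\top=M_0+\eta I+cJ.$$

Then $\pi(P)=Y^\top M_0Y+\eta\|Y\|^2$, and $P\succ0$ for large $c$. We show that $P$ is a certificate for large $c$.

In case (b), the multiples of the vectors $Y(\xi)$ are dense in the union of the kernels of $B(z)^\top$, $z\in\mathbb R^8$. On this union, $y^\top M_0y\ge0$ and $y^\top Jy=0$. Hence, $P\in\mathcal P(\mathbb R^8)$ by Proposition 2.

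In case (a), the unit vectors $y$ with $B(z)^\top y=0$ for some $\|z\|\le1$ form a compact set $\mathcal C$. On this set,

$$y^\top Jy=\sum_{i=1}^3\|y_i+z_iy_0\|^2+\Big(1-\sum_{i=1}^3z_i^2\Big)\|y_0\|^2\ge0.$$

Equality forces $y=(1,v)\otimes y_0$ with a unit vector $v\in\mathbb R^3$. By stereographic projection, such a $y$ is a limit of multiples of vectors $Y(\xi)$, so $y^\top(M_0+\eta I)y\ge\eta$. By compactness, $M_0+\eta I+cJ$ is positive on $\mathcal C$ for large $c$. Hence, $P\in\mathcal P(\mathcal Z)$.

If every such $P$ had a positive multiple in $\mathcal L$, then letting $\eta\to0$ would contradict the claim in 2). ∎

### B. Proof of Theorem 7

We reduce from the following problem. Given $k$ lists of integers of modulus at most $L\ge1$, decide whether one can pick an entry from each list with sum zero.

**1)** Let $D_j$ be the diagonal matrix of the $j$-th list divided by $L$. In the variables $x=(w,v_1,\dots,v_k,\xi_1,\dots,\xi_k)$, with scalars $w,v_j$ and vectors $\xi_j$, consider the quadratic forms

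$$q_{j0}=\|\xi_j\|^2-w^2,\qquad q_{j1}=\xi_j^\top D_j\xi_j-wv_j,\qquad q_{j2}=\|D_j\xi_j\|^2-v_j^2,$$

and $q_*=\frac wk\sum_jv_j$. Their symmetric matrices $Q_1,\dots,Q_{3k+1}$ have spectral norm at most one. A zero sum gives a common nonzero root: take $w=1$, coordinate vectors $\xi_j$, and the selected diagonal entries as $v_j$.

Conversely, suppose all forms have modulus at most $\eta=(12k^2L)^{-2}$ at a unit vector. Then $\|\xi_j\|^2\le w^2+\eta$ and $v_j^2\le w^2+2\eta$. Summing gives $w^2\ge1/(4k)$, and hence $\|\xi_j\|^2\ge1/(6k)$. Further,

$$\|(wD_j-v_jI)\xi_j\|^2=w^2q_{j2}-2wv_jq_{j1}+v_j^2q_{j0}\le2\eta.$$

So some diagonal entry $\delta_j$ of $D_j$ satisfies $|\delta_j-v_j/w|\le7k\sqrt\eta$. Since $|\sum_jv_j/w|\le4k^2\eta$, we get $|\sum_j\delta_j|\le11k^2\sqrt\eta<1/L$. As $L\sum_j\delta_j$ is an integer, the sum is zero.

**2)** Let $\gamma=\eta^2/16$, and choose a rational $a$ of polynomial bit length with $2/(1-\gamma)\le a^2\le2+4\gamma$. With $y=(y_0,x)$ and $z=(z_0,\zeta)$, define a system with $m=3k+2$ inputs by $A=\operatorname{diag}(a,0,\dots,0)$ and

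$$B(z)^\top y=(x^\top\zeta-y_0,\ x^\top Q_1\zeta,\ \dots,\ x^\top Q_{3k+1}\zeta).$$

Let $\Pi_z=\operatorname{diag}(-I,1)$ and $t=N-\gamma$. Then (3) reads $P\preceq\nu I$ and $\nu\le1$. Together with $\operatorname{tr}P\ge t$, this implies $(1-\gamma)I\preceq P\preceq I$.

If a zero sum exists, let $x=\zeta$ be a common unit root, $y_0=1$, and $z_0=0$. Then $B(z)^\top y=0$ and $y^\top(P-APA^\top)y\le2-a^2(1-\gamma)\le0$. Thus, $\mathcal S_t$ is empty.

Suppose next that (7) fails for some $(1-\gamma)I\preceq P\preceq I$ and $\tau\ge4/\gamma^2$. Then some $y\ne0$ and $\|z\|\le1$ satisfy

$$(1-\gamma)\|y\|^2+\tau\|B(z)^\top y\|^2\le a^2y_0^2.$$

We may normalize $y_0=1$, which gives $\|x\|^2\le1+7\gamma$ and $\|B(z)^\top y\|\le\gamma$. Hence, $x^\top\zeta\ge1-\gamma$, $\|x\|\ge1-\gamma$, and $\|x-\zeta\|^2\le9\gamma$. For every $i$, it follows that

$$|x^\top Q_ix|\le\gamma+3\sqrt\gamma\,\|x\|\le\eta\|x\|^2.$$

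By 1), a zero sum exists.

Consequently, if there is no zero sum, $\mathcal S_t$ contains the ball of radius $\rho=\gamma/(4N)$ around $((1-3\rho)I,\ 1-\rho,\ 5/\gamma^2)$. An algorithm as in Theorem 4(iii) with $\epsilon=\gamma^2/(8N)$ therefore returns a point if and only if there is no zero sum.

**3)** Take a subset-sum instance with $n$ numbers. Split the numbers into $k$ groups of nearly equal size, list the subset sums of each group, and subtract the target from the first list. For $k=n$, the reduction is polynomial, which proves the first statement.

For fixed $k$, we have $N=O(2^{n/k})$, so $\ell$ is at most $2^{2n/k}$ times a polynomial in the input size. Since $m=3k+2$, a running time $g(m)\ell^{o(m)}$ would solve subset sum in time $2^{\delta n}$ times a polynomial, for every $\delta>0$. By the sparsification lemma [23] and the standard reduction from 3-SAT to subset sum, this contradicts the exponential time hypothesis. ∎
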